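# Beyond Uniform Convergence for Nonconvex-Nonconcave Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension-free guarantees for minimax learning rely on convexity, concavity, or a substitute such as the PL condition. For general smooth problems, the known guarantee for a first-order equilibrium is the uniform convergence rate $\sqrt{d/n}$, where $d$ is the number of parameters and $n$ is the sample size. We prove that this rate is not optimal. For every Lipschitz and smooth loss and every data distribution, the rate $d^{1/6}/\sqrt n$ is attainable with high probability once $n$ exceeds a threshold of order $d^{O(d)}$. If the loss depends linearly on $D$ features of the data, the rate is $\sqrt{\log D/n}$ for $n\gtrsim D^3$, whatever $d$ is. If the loss is affine in independent bounded coordinates, the optimal rate $1/\sqrt n$ holds for all $n$, with no dependence on either dimension. In contrast, we exhibit a problem on which every equilibrium of the empirical risk has error of order $\sqrt{d/n}$. The results are statistical, and our learners are not computationally efficient.

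## 1 Introduction

Adversarial training, generative modeling and robust optimization all fit a two-player game to a finite sample. One wants the fitted equilibrium to remain an equilibrium on new data. For strongly-convex-strongly-concave (SC-SC) losses, Zhang et al. (2021) proved an $O(1/n)$ bound on the expected primal-dual (PD) risk of the empirical saddle point (ESP). Li & Liu (2022) obtained high probability bounds of nearly the same order for the ESP and five gradient-based algorithms. They named the relaxation of their assumptions as a direction for future work.

We keep the Lipschitz and smoothness assumptions of Li & Liu (2022) and drop all convexity and concavity. Saddle points may then fail to exist, but first-order equilibria always do. Two standard routes to dimension-free bounds are unavailable. Empirical equilibria need not be stable. One also cannot afford fresh data for each step of a first-order method, because finding an equilibrium can take exponentially many queries (Bernasconi et al., 2026). What remains is uniform convergence of gradients, which gives the rate $\sqrt{d/n}$.

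A learner, however, needs an accurate gradient only at the point it returns. We show that this weaker requirement can be met at a lower cost, even though the point depends on the data in a complicated way. Our contributions are as follows.

1. We prove a distribution-free high probability bound of order $d^{1/6}/\sqrt n$ for all Lipschitz and smooth minimax problems and all sufficiently large $n$. To our knowledge, it is the first bound for this class that improves on uniform convergence.
2. We remove the dependence on $d$ entirely under either of two conditions on how the data enter the loss. Neither condition restricts the shape of the population risk.
3. We show that solving the empirical problem cannot attain these rates, whichever empirical equilibrium is selected.

## 2 Related Work

**Generalization of minimax problems.** Stability analyses were given by Zhang et al. (2021), Farnia & Ozdaglar (2021), Lei et al. (2021) and Li & Liu (2022). Bassily et al. (2023) treat the strong gap of convex-concave problems. Ozdaglar et al. (2022) and Zhang et al. (2022) allow nonconvexity in the minimization variable, and Zhao et al. (2024) study strongly monotone games. The existing stability bounds for general nonconvex-nonconcave (NC-NC) losses compare empirical and population risks. They do not show that the output is an equilibrium.

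**Uniform convergence.** Mei et al. (2018) bound the uniform deviation of gradients by $\sqrt{d/n}$ up to logarithms. Foster et al. (2018) obtain dimension-free versions for special models, and Lei (2023) controls gradients at the output of a stable algorithm. In convex minimization, Carmon et al. (2024) move the dimension into a lower-order term for all empirical risk minimizers. Their result is the closest in spirit to ours, but its proof rests on convexity.

**Estimation under selection.** Our proofs draw on adaptive data analysis (Dwork et al., 2015) and the exponential mechanism (McSherry & Talwar, 2007). Using a stationary distribution to pass a known test is an idea from calibration and internal regret (Foster & Vohra, 1998; Blum & Mansour, 2007). Lemma 5 is a controlled form of stochastic localization (Eldan, 2020; El Alaoui & Montanari, 2022). It splits a Gaussian observation as in data fission (Leiner et al., 2021) and applies Lieb's theorem in the manner of Tropp (2012).

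## 3 Preliminaries

Let $\mathcal X,\mathcal Y$ be compact convex subsets of the unit ball of $\mathbb R^d$, and write $w=(x,y)\in\mathcal W=\mathcal X\times\mathcal Y$. The loss $f(w;z)$ is known and continuously differentiable in $w$. We observe an i.i.d. sample $S=\{z_1,\dots,z_n\}$ from an unknown distribution $\mathbb P$ on $\mathcal Z$, and consider

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y):=\mathbb E_{z\sim\mathbb P}f(x,y;z).$$

The empirical risk is $F_S=\frac1n\sum_i f(\cdot;z_i)$. Let $g=(\nabla_xf,-\nabla_yf)$, and let $G$ and $G_S$ be its population and empirical means. A learner $A$ is a possibly randomized map from samples to $\mathcal W$.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a vector field $V$, let $\|V\|_\infty=\sup_w\|V(w)\|$. The normal cone of $\mathcal W$ at $w$ is $N(w)$. The letter $C$ denotes absolute constants that may change from line to line.

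**Assumption 1** (Lipschitz continuity). *For all $w$ and $z$, $\|g(w;z)\|\le L$.*

**Assumption 2** (Smoothness). *For all $w,w'$ and $z$, $\|g(w;z)-g(w';z)\|\le\beta\|w-w'\|$.*

**Definition 1.** *We use two measures.*

1. *(Residual.) The population residual is $r(w)=\operatorname{dist}(0,G(w)+N(w))$. The empirical residual $r_S$ is defined with $G_S$ in place of $G$. An empirical equilibrium is a point with $r_S(w)=0$.*
2. *(Local strong measure.) The local strong PD risk is*

$$\triangle^{\rm loc}(x,y)=\sup_{y'\in\mathcal Y}\big[F(x,y')-\beta\|y'-y\|^2\big]-\inf_{x'\in\mathcal X}\big[F(x',y)+\beta\|x'-x\|^2\big].$$

**Remark 1.** At interior points, $r(w)=\|\nabla F(w)\|$. In general,

$$\langle G(w),w-w'\rangle\le r(w)\|w-w'\|\qquad\text{for all }w'\in\mathcal W.\tag{1}$$

Under Assumption 2, this gives $F(x,y')-F(x',y)\le r(w)\|w-w'\|+\frac\beta2\|w-w'\|^2$. Hence

$$\triangle^{\rm loc}(w)\le r(w)^2/(2\beta).\tag{2}$$

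**Definition 2.** *The rank of the loss is the dimension of the linear span of the vector fields $\{g(\cdot;z):z\in\mathcal Z\}$.*

For example, $f(w;z)=f_0(w)+\sum_{a=1}^{D-1}\psi_a(z)f_a(w)$ has rank at most $D$, however nonlinear the functions $f_a$ and $\psi_a$ are.

## 4 Main Results

**Theorem 1.** *Suppose Assumption 1 holds. Fix $\delta\in(0,1)$ and put $\ell=\log(e/\delta)$. In each case below there is a learner $A$, not depending on $\mathbb P$, whose bound holds with probability at least $1-\delta$.*

*(a) Suppose Assumption 2 holds, and put $d_\beta=d\log(e+\beta/L)$. If $n\ge(2d+\beta/L)^{Cd}\,\ell$, then for every $\mathbb P$,*

$$r(A(S))\le CL\,d_\beta^{1/6}\sqrt{\frac{\ell}{n}}.$$

*(b) Suppose the loss has rank at most $D$. If $n\ge CD^3\ell$, then for every $\mathbb P$,*

$$r(A(S))\le CL\sqrt{\frac{\ell\,\log(eD)}{n}}.$$

*(c) Suppose $\mathcal Z=[0,1]^D$ and $f$ is affine in $z$. Then for every $n$ and every $\mathbb P$ with independent coordinates,*

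$$r(A(S))\le CL\sqrt{\frac{\ell}{n}}.$$

Inequality (2) turns these bounds into fast rates.

**Corollary 1.** *If Assumption 2 also holds, then with probability at least $1-\delta$,*

$$\triangle^{\rm loc}(A(S))\le\frac{CKL^2\ell}{\beta n},$$

*where $K$ equals $d_\beta^{1/3}$, $\log(eD)$ and $1$ in Parts (a), (b) and (c), respectively.*

**Remark 2.** Part (a) uses only the assumptions under which uniform convergence gives $L\sqrt{d_\beta/n}$. Fix $L$, $\beta$ and $\delta$. Then $O(d^{1/3}/\epsilon^2)$ examples suffice for residual $\epsilon$ once $\epsilon$ is small enough in terms of $d$. Under Assumptions 1 and 2, there is therefore no lower bound of order $d/\epsilon^2$ that holds at all accuracies.

Part (b) has a polynomial threshold on $n$ and involves neither $d$ nor $\beta$. Theorem 2 below shows that empirical equilibria can have residual of order $\sqrt{d/n}$ already at rank $d+1$. In that case Part (b) replaces $d$ by $\log d$.

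Part (c) has no threshold and no dimension factor, although uniform convergence is still slow in this class. Indeed, give each of $2^d$ disjoint smooth bumps its own independent fair sign. Then $\|G_S-G\|_\infty$ is of order $\min\{1,\sqrt{d/n}\}$.

**Remark 3.** The order $L\sqrt{\ell/n}$ cannot be improved when $\delta\le1/8$ and $n\ge\ell$. Take $f=L(2z-1)x$ with $x\in[-1,1]$, and let $z$ be Bernoulli with mean $\frac12\pm\alpha$. A residual below $2\alpha L$ identifies the sign of the bias. By the two-point testing bound, this is impossible with confidence $1-\delta$ when $\alpha$ is a small multiple of $\sqrt{\ell/n}$. Thus Part (c) is optimal, and Part (b) is optimal up to the factor $\sqrt{\log(eD)}$.

**Remark 4.** The three proofs follow one plan. We parametrize candidate vector fields $V_c$ so that $G\approx V_\theta$ for an unknown $\theta$. Every candidate has an equilibrium $w(c)$, which we fix in advance. It then suffices to find an estimate $\hat c$ that is accurate in the few directions that determine the value of the field at $w(\hat c)$.

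For Parts (a) and (c), we define a Markov chain that perturbs each candidate $c$ in exactly its own directions. We sample $\hat c$ from an exponential mechanism whose prior is a stationary distribution of this chain. Stationarity forces accuracy in the selected directions, without any union bound over candidates. For Part (b), we instead use information only in directions where a posterior distribution is still uncertain.

## 5 Applications

We first compare Theorem 1 with the usual practice of solving the empirical problem.

**Theorem 2.** *For every $d\ge2$ there is a problem on unit balls, of rank at most $d+1$, that satisfies Assumptions 1 and 2 with absolute constants $L,\beta$ and has the following property. For all sufficiently large $n$, with probability at least $0.9$, every empirical equilibrium $w$ satisfies*

$$r(w)\ge C^{-1}\sqrt{d/n}\qquad\text{and}\qquad\triangle^{\rm loc}(w)\ge C^{-1}d/n.$$

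The theorem covers the ESP whenever it exists. It also covers gradient descent ascent and the proximal point, extra-gradient and optimistic methods whenever they converge to an empirical equilibrium.

The proof of Theorem 1 never uses the zero-sum structure. Consider a game in which player $i$ controls $w_i\in\mathcal W_i$ and has population loss $F_i=\mathbb Ef_i$. Let $\mathcal W=\prod_i\mathcal W_i$ be a compact convex subset of the unit ball of $\mathbb R^d$, and put $g=(\nabla_{w_i}f_i)_i$.

**Corollary 2.** *Suppose each $F_i$ is $\mu$-strongly convex in $w_i$, and $g$ satisfies the conditions of one part of Theorem 1. No monotonicity is assumed. Then some learner returns $w$ such that, with probability at least $1-\delta$ and with $K$ as in Corollary 1,*

$$\sum_i\Big[F_i(w)-\min_{w_i'\in\mathcal W_i}F_i(w_i',w_{-i})\Big]\le\frac{CKL^2\ell}{\mu n}.$$

Indeed, strong convexity and (1) bound the left side by $r(w)^2/(2\mu)$.

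### 5.1 Description of Table 1

Table 1 omits the dependence on $L$, $\beta$, $\delta$ and the strong convexity parameter. Its first row concerns the strong PD risk, and the other rows concern the local version.

| Reference | Setting | Sample size | Residual | PD risk |
|---|---|---|---|---|
| Li & Liu (2022), ESP | SC-SC | any | – | $O(\log n/n)$ |
| Uniform convergence | NC-NC | any | $O(\sqrt{d/n})$ | $O(d/n)$ |
| Theorem 2, empirical equilibria | NC-NC, rank $d+1$ | large | $\Omega(\sqrt{d/n})$ | $\Omega(d/n)$ |
| Theorem 1(a) | NC-NC | $\ge d^{O(d)}$ | $O(d^{1/6}/\sqrt n)$ | $O(d^{1/3}/n)$ |
| Theorem 1(b) | NC-NC, rank $D$ | $\gtrsim D^3$ | $O(\sqrt{\log D/n})$ | $O(\log D/n)$ |
| Theorem 1(c) | NC-NC, affine in independent data | any | $O(1/\sqrt n)$ | $O(1/n)$ |

Table 1: Comparison of the bounds.

## 6 Conclusion

Equilibria of nonconvex-nonconcave problems can be learned more accurately than their gradients can be uniformly estimated, and more accurately than by solving the empirical problem. Two questions about Theorem 1(a) remain open. We do not know whether the factor $d^{1/6}$ can be removed, or whether the threshold on $n$ can be made polynomial in $d$.

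## A Proof of Theorem 1

After dividing $f$ by $L$, we may assume $L=1$. We begin with three lemmas.

**Lemma 1.** *Every continuous vector field $V$ on $\mathcal W$ has an equilibrium, that is, a point $w$ with $-V(w)\in N(w)$. Any such point satisfies $r(w)\le\|V(w)-G(w)\|$.*

*Proof.* Apply Brouwer's theorem to $w\mapsto\operatorname{proj}_{\mathcal W}(w-V(w))$. The bound follows from the definition of $r$. ∎

The second lemma reduces the theorem to a statement with constant confidence.

**Lemma 2.** *Let $\kappa\ge1$. Suppose that for each $m\ge m_0\ge1$, some learner uses at most $3m$ examples and achieves $r\le\kappa/\sqrt m$ with probability at least $1/2$. Then for $n\ge Cm_0\ell$, some learner achieves $r\le C\kappa\sqrt{\ell/n}$ with probability at least $1-\delta$.*

*Proof.* Run the given learner on $k=\lceil\log_2(2/\delta)\rceil$ equal disjoint parts of the first half of $S$. With probability at least $1-\delta/2$, one of the outputs $w_1,\dots,w_k$ has residual at most $C\kappa\sqrt{\ell/n}$.

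Let $S'$ be the second half of $S$. McDiarmid's inequality and a union bound give, with probability at least $1-\delta/2$,

$$|r_{S'}(w_j)-r(w_j)|\le\|G_{S'}(w_j)-G(w_j)\|\le C\sqrt{\ell/n}\qquad\text{for all }j.$$

Return the $w_j$ with the smallest $r_{S'}(w_j)$. ∎

The third lemma converts a sample into a nearly Gaussian observation with known covariance.

**Lemma 3.** *Let $\mathcal V$ be a $D$-dimensional space of continuous vector fields, and let $\psi:\mathcal Z\to\mathcal V$ satisfy $\|\psi(z)\|_\infty\le1$. Let $\tau\in(0,1]$, $m\ge CD^3\tau^{-6}$ and $\sigma=2/\sqrt m$. Let $S_1,S_2$ be independent samples of size $m$. One can construct a linear isomorphism $T:\mathbb R^D\to\mathcal V$ from $S_1$, and then a random vector $Y\in\mathbb R^D$ from $T$ and $S_2$, with these properties:*

1. *The matrices defined by $T_wv=(Tv)(w)$ satisfy $\|T_w\|_F\le\sigma$ for all $w$.*
2. *Put $\theta=T^{-1}\mathbb E\psi$. The total variation distance between the law of $Y$ given $S_1$ and $\mathcal N(\theta,I)$ has expectation at most $1/10$.*
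3. *If $\bar\psi$ is the mean of $\psi$ over $S_2$, then $\mathbb E\|TY-\bar\psi\|_\infty\le\tau\sqrt{D/m}$.*

*Proof.* Identify $\mathcal V$ with $\mathbb R^D$ so that the minimum-volume ellipsoid containing $\{v:\|v\|_\infty\le1\}$ is the Euclidean ball of radius $\sqrt D$. Then $\|\psi(z)\|\le\sqrt D$. By John's theorem, some probability measure on $\{v:\|v\|_\infty=1\}$ has second moment matrix $I$. Integrating $\|v(w)\|^2\le1$ against this measure shows that each evaluation map $E_w:v\mapsto v(w)$ has $\|E_w\|_F\le1$.

Let $\Sigma$ be the covariance of $\psi(z)$, and let $\hat\Sigma$ be its empirical covariance on $S_1$. With an independent $\xi\sim\mathcal N(0,I)$, put

$$T=\big((\hat\Sigma+\tau^2I)/m\big)^{1/2},\qquad Y=T^{-1}\big(\bar\psi+\tau\xi/\sqrt m\big).$$

Since $\operatorname{tr}(E_w\hat\Sigma E_w^\top)\le1$, we have $\|T_w\|_F^2\le2/m$. This proves property 1. Property 3 follows from $\|\xi\|_\infty=\sup_w\|E_w\xi\|\le\|\xi\|$.

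For property 2, condition on $S_1$. Fix a Borel set $B$ and let $\varphi(v)=\Pr(v+\tau\xi\in B)$. For $j\le3$, its $j$-th derivatives along unit vectors are bounded by $C\tau^{-j}$. Let $X_i=\psi(z_i)-\mathbb E\psi$ for $z_i\in S_2$. In $\mathbb E\varphi(m^{-1/2}\sum_iX_i)$, replace the $X_i$ one at a time by independent $\mathcal N(0,\hat\Sigma)$ vectors. Both kinds of vector are centered, and their norms have third moments at most $CD^{3/2}$. By Taylor's formula, the total change is at most

$$C\tau^{-2}\sqrt D\,\|\hat\Sigma-\Sigma\|_F+C\tau^{-3}D^{3/2}/\sqrt m,$$

uniformly in $B$. Since $\mathbb E\|\hat\Sigma-\Sigma\|_F\le CD/\sqrt m$, property 2 follows. ∎

Below we make arbitrary choices, such as equilibria, that depend on $\hat\Sigma$ and on one empirical field. These two objects can first be rounded to arbitrarily close elements of fixed countable sets. This affects only constants and makes all our learners measurable.

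### A.1 Proof of Part (a)

The next lemma is the main step. It imposes no regularity on the map $c\mapsto\Phi_c$.

**Lemma 4.** *Let $\mathcal P\subset\mathbb R^D$ be compact and convex, and let $R\ge1$. To each $c\in\mathcal P$ assign a matrix $\Phi_c\in\mathbb R^{p\times D}$ such that $\|\Phi_c\|_F\le1$ and $\|\Phi_cv\|\le R$ for all $v\in\mathcal P$. There is a randomized estimator $\hat c$, with finitely many values in $\mathcal P$, such that for every $\theta\in\mathbb R^D$ and $Y\sim\mathcal N(\theta,I)$,*

$$\mathbb E\big[\|\Phi_{\hat c}(\hat c-\theta)\|^2\,\mathbf 1\{Y\in\mathcal P\}\big]\le14R^{2/3}.$$

*Proof.* Put $\lambda=R^{-2/3}$ and $k(y,c)=\exp(-\lambda\|y-c\|^2/2)$. Let $t>0$ be small, and let $\mathcal C\subset\mathcal P$ be a finite $t^3$-net.

Define a Markov chain on $\mathcal C$ as follows. From $c$, draw $\varepsilon$ uniformly from $\{\pm1\}^p$, project $c+t\Phi_c^\top\varepsilon$ onto $\mathcal P$, and move to a nearest point $c^+$ of $\mathcal C$. Let $\nu$ be a stationary distribution of this finite chain. Given $Y=y$, draw $\hat c$ from

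$$\mu_y(c)=\frac{\nu(c)k(y,c)}{Z(y)},\qquad Z(y)=\sum_{c\in\mathcal C}\nu(c)k(y,c).$$

*Step 1: the estimate fits $y$ in the selected directions.* Let $y\in\mathcal P$. Projection onto $\mathcal P$ does not increase the distance to $y$, and rounding changes $k$ by $O(t^3)$. A Taylor expansion therefore gives

$$\mathbb E\,k(y,c^+)\ge k(y,c)+\frac{t^2}{2}k(y,c)\Big(\lambda^2\|\Phi_c(c-y)\|^2-\lambda\|\Phi_c\|_F^2\Big)-O(t^3).$$

The implied constant does not depend on $t$, $c$ or $y$. Average this inequality over $c\sim\nu$. By stationarity, the left side and the first term on the right both become $Z(y)$, so they cancel. Moreover, $Z(y)\ge\exp(-\lambda\operatorname{diam}(\mathcal P)^2/2)$, which does not depend on $t$. Divide by $t^2\lambda^2Z(y)/2$ and fix $t$ small enough. We obtain

$$\sum_c\mu_y(c)\|\Phi_c(c-y)\|^2\le\frac2\lambda\qquad\text{for all }y\in\mathcal P.\tag{3}$$

*Step 2: the noise is small in the selected directions.* Let $\bar c(y)\in\mathcal P$ and $\Gamma(y)\succeq0$ be the mean and covariance of $\mu_y$. Since $\mu_y(c)\propto\nu(c)e^{-\lambda\|c\|^2/2}e^{\lambda\langle y,c\rangle}$, we have for all $y\in\mathbb R^D$

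$$\nabla_y^2\mu_y(c)=\lambda^2\mu_y(c)\big[(c-\bar c(y))(c-\bar c(y))^\top-\Gamma(y)\big].$$

Write $\xi=Y-\theta$. Gaussian integration by parts gives

$$\mathbb E\big[\mu_Y(c)(\xi\xi^\top-I)\big]=\mathbb E\,\nabla_y^2\mu_Y(c).$$

Multiply by $\Phi_c^\top\Phi_c$, take the trace, and sum over $c$. The term containing $\Gamma$ is nonpositive, so

$$\mathbb E\|\Phi_{\hat c}\xi\|^2\le1+\lambda^2\,\mathbb E\|\Phi_{\hat c}(\hat c-\bar c(Y))\|^2\le1+4\lambda^2R^2.\tag{4}$$

By (3) and (4), the expectation in the lemma is at most $4/\lambda+2+8\lambda^2R^2\le14R^{2/3}$. ∎

*Proof of Part (a).* Let $S_0,S_1,S_2$ be independent samples of size $m$. Put $H=G-G_{S_0}$, $q=2d+\beta$ and $\gamma=q^{-2}$.

We first record two standard bounds. The functions $z\mapsto\langle u,g(w;z)\rangle$ with $\|u\|\le1$ are bounded by $1$. At scale $s\le1$, they have a uniform cover of size $(C(1+\beta)/s)^{4d}$. The functions $z\mapsto\langle u,g(w;z)-g(w';z)\rangle$ with $\|u\|\le1$ and $\|w-w'\|\le\gamma$ are bounded by $\beta\gamma$. At scale $s\beta\gamma$, they have a uniform cover of size $(C/(s\gamma))^{6d}$. Symmetrization and Dudley's entropy integral give

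$$\mathbb E\|H\|_\infty\le C\sqrt{d_\beta/m},\tag{5}$$

$$\mathbb E\sup_{\|w-w'\|\le\gamma}\|H(w)-H(w')\|\le C\beta\gamma\sqrt{\frac{d\log(e/\gamma)}{m}}\le\frac{C}{\sqrt m}.\tag{6}$$

Take a $\gamma/2$-net $\{w_a\}\subset\mathcal W$ of size at most $(C/\gamma)^{2d}$. Take also a continuous partition of unity $\{\chi_a\}$, with $\chi_a$ supported within distance $\gamma$ of $w_a$. Define the interpolation operator

$$(\Pi V)(w)=\sum_a\chi_a(w)V(w_a).$$

It satisfies $\|\Pi V\|_\infty\le\|V\|_\infty$, and its range $\mathcal V$ has dimension $D\le q^{Cd}$. By (6), with probability at least $9/10$,

$$\|H-\Pi H\|_\infty\le C/\sqrt m.\tag{7}$$

Apply Lemma 3 with $\psi(z)=\Pi g(\cdot;z)$ and $\tau=D^{-1/2}$. This requires $m\ge CD^6$, which holds for $m\ge q^{Cd}$. Put

$$Y'=Y-T^{-1}\Pi G_{S_0},\qquad\theta'=T^{-1}\Pi H,\qquad\mathcal P=\{c:\|Tc\|_\infty\le\sigma R\}.$$

The set $\mathcal P$ is compact and convex. By (5), applied to both $S_0$ and $S_2$, and by property 3, we have $\mathbb E\|TY'\|_\infty\le C\sqrt{d_\beta/m}$. We can therefore choose $R=C\sqrt{d_\beta}$ so that $\Pr(Y'\in\mathcal P)\ge9/10$.

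Condition on $S_0$ and $S_1$. For each $c\in\mathcal P$, fix an equilibrium $w(c)$ of the continuous field $V_c=G_{S_0}+Tc$, and put $\Phi_c=T_{w(c)}/\sigma$. These matrices satisfy the conditions of Lemma 4. Apply its estimator to $Y'$ and return $w(\hat c)$.

Since $V_c-G=T(c-\theta')-(H-\Pi H)$, Lemma 1 gives

$$r(w(\hat c))\le\sigma\|\Phi_{\hat c}(\hat c-\theta')\|+\|H-\Pi H\|_\infty.$$

Consider the event that $Y'\in\mathcal P$ and $\|\Phi_{\hat c}(\hat c-\theta')\|>12R^{1/3}$. If $Y'$ had conditional law $\mathcal N(\theta',I)$, this event would have probability at most $1/10$, by Lemma 4 and Markov's inequality. By property 2, its actual probability is at most $2/10$.

Combining this with (7) and the bound on $\Pr(Y'\notin\mathcal P)$, we obtain $r(w(\hat c))\le Cd_\beta^{1/6}/\sqrt m$ with probability at least $6/10$. Lemma 2 completes the proof. ∎

### A.2 Proof of Part (b)

We use the theorem of Lieb (1973): for a fixed symmetric matrix $M$, the map $X\mapsto\operatorname{tr}\exp(M+\log X)$ is concave on positive definite matrices. This map is also nondecreasing in both $M$ and $X$, because $\operatorname{tr}\exp$ is monotone and $\log$ is operator monotone.

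**Lemma 5.** *Let $\mathcal P\subset\mathbb R^D$ be compact and convex. To each $c\in\mathcal P$ assign a matrix $\Phi_c$ with $\|\Phi_c\|_F\le1$. There is a randomized estimator $\hat c$, with finitely many values in $\mathcal P$, such that for every $\theta\in\mathcal P$ and $Y\sim\mathcal N(\theta,I)$,*

$$\Pr\Big(\|\Phi_{\hat c}(\hat c-\theta)\|>21\sqrt{\log D+8}\Big)\le\frac1{10}.$$

*Proof.* Put $b=\log D+8$ and rescale $\mathbb R^d$'s role to the parameter space $\mathbb R^D$ by the factor $b^{-1/2}$, so that $Y\sim\mathcal N(\theta,I/b)$. We must then achieve error $21$. Let $\mathcal C\subset\mathcal P$ be a finite $\eta$-net, where $\eta=1/(50\sqrt b)$. We first suppose that $\theta$ is drawn from a known prior on $\mathcal C$.

*Step 1: splitting the observation.* Two independent Gaussian linear measurements of $\theta$, with total precision $B\succ0$, have a sufficient statistic with law $\mathcal N(\theta,B^{-1})$. Conversely, we can simulate the two measurements from such a statistic without knowing $\theta$.

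In particular, if $vv^\top\prec B$, an observation of precision $B$ can be split into two parts. One is a scalar with law $\mathcal N(\langle v,\theta\rangle,1)$, and the other is a remainder with law $\mathcal N(\theta,(B-vv^\top)^{-1})$. They are independent given $\theta$, so we may split the remainder again in a direction that depends on the scalar.

*Step 2: the procedure.* First split off a measurement with law $\mathcal N(\theta,I)$, and put $A_0=I$. At time $t$, the unused remainder has precision $bI-A_t$. Let $\mathcal F_t$ be generated by the measurements split off so far, and let $\Gamma_t=\operatorname{Cov}(\theta\mid\mathcal F_t)$.

Stop if $\|\Gamma_t\|\le5$ or $\|A_t\|>b-2$. Otherwise, split off a scalar measurement along a unit top eigenvector $v$ of $\Gamma_t$, and put $A_{t+1}=A_t+vv^\top$. The trace of $A_t$ grows by one at each step, so the procedure stops within $bD$ steps.

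*Step 3: the budget is rarely exhausted.* Define

$$\Psi_t=\operatorname{tr}\exp\big(A_t+\log(I+\Gamma_t)\big)\ge e^{\|A_t\|}.$$

Consider a step with $\kappa=\|\Gamma_t\|>5$. One possible estimate of $\theta$ replaces the $v$-coordinate of the current posterior mean by the new measurement. Its error covariance is $\Gamma_t-(\kappa-1)vv^\top$. The new posterior mean is at least as accurate in every direction, so

$$\mathbb E[\Gamma_{t+1}\mid\mathcal F_t]\preceq\Gamma_t-(\kappa-1)vv^\top.$$

The matrix $A_{t+1}$ is $\mathcal F_t$-measurable, and $v$ is an eigenvector of $\Gamma_t$. Lieb's theorem and Jensen's inequality give

$$\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\le\operatorname{tr}\exp\Big(A_t+\log(I+\Gamma_t)+\Big(1-\log\frac{1+\kappa}{2}\Big)vv^\top\Big)\le\Psi_t.$$

The initial measurement gives $\mathbb E\operatorname{tr}\Gamma_0\le D$, so $\mathbb E\Psi_0\le2eD$. By optional stopping, the procedure ends with $\|A_t\|>b-2$ with probability at most $2eD\,e^{2-b}\le0.02$.

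*Step 4: the output.* Let $\hat c$ be a point of $\mathcal C$ nearest to the final posterior mean. It is determined by the measurements. If the procedure ends with $\|\Gamma_t\|\le5$, then

$$\mathbb E\big[\|\Phi_{\hat c}(\hat c-\theta)\|^2\mid\mathcal F_t\big]\le\operatorname{tr}(\Phi_{\hat c}\Gamma_t\Phi_{\hat c}^\top)+\eta^2\le6.$$

Thus, for every prior on $\mathcal C$, some rule has error above $20$ with probability at most $0.02+6/400=0.035$.

The vectors of failure probabilities of randomized rules form a convex subset of $\mathbb R^{\mathcal C}$. By the minimax theorem, a single rule has failure probability at most $0.05$ at every $\theta\in\mathcal C$. Moving $\theta$ by at most $\eta$ changes the law of $Y$ by at most $\sqrt b\,\eta=0.02$ in total variation, and changes the error by at most $\eta$. This proves the lemma for all $\theta\in\mathcal P$. ∎

*Proof of Part (b).* Let $\mathcal V$ be the span in Definition 2. We may assume that its dimension is $D\ge1$. For $m\ge CD^3$, apply Lemma 3 with $\psi(z)=g(\cdot;z)$ and $\tau=1$. Then $\theta=T^{-1}G$ lies in $\mathcal P=\{c:\|Tc\|_\infty\le1\}$.

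For each $c\in\mathcal P$, fix an equilibrium $w(c)$ of $Tc$ and put $\Phi_c=T_{w(c)}/\sigma$. Apply the estimator of Lemma 5 to $Y$. By Lemma 1 and property 2 of Lemma 3, with probability at least $8/10$,

$$r(w(\hat c))\le\sigma\|\Phi_{\hat c}(\hat c-\theta)\|\le C\sqrt{\log(eD)/m}.$$

Lemma 2 completes the proof. ∎

### A.3 Proof of Part (c)

**Lemma 6.** *Let $Y$ be the mean of $m$ i.i.d. vectors in $[0,1]^D$ with independent coordinates and mean $\theta$. To each $c\in[0,1]^D$ assign a probability vector $p(c)\in\mathbb R^D$. There is a randomized estimator $\hat c$ with finitely many values, not depending on the distribution, such that*

$$\mathbb E\sum_ap_a(\hat c)(\hat c_a-\theta_a)^2\le C/m.$$

*Proof.* Put $h=1/\lceil\sqrt m\rceil$, $\mathcal C=\{0,h,\dots,1\}^D$ and $k(y,c)=e^{-\|y-c\|_1/h}$.

Define a Markov chain on $\mathcal C$ as follows. From $c$, draw a coordinate $a\sim p(c)$ and an integer $j$ with probability $2^{-|j|}/3$. Move to $c+jhe_a$ if this point lies in $\mathcal C$, and stay at $c$ otherwise. Let $\nu$ be a stationary distribution. Given $Y=y$, draw $\hat c$ from $\mu_y(c)\propto\nu(c)k(y,c)$.

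Fix $y\in[0,1]^D$ and put $j_a(c)=\lfloor|y_a-c_a|/h\rfloor$. Moving $c_a$ by $j_a(c)$ grid steps toward $y_a$ stays in $\mathcal C$ and multiplies $k(y,c)$ by $e^{j_a(c)}$. Stationarity says that one step of the chain preserves $\sum_c\nu(c)k(y,c)$. Keeping only the moves just described, we get

$$\sum_c\mu_y(c)\sum_ap_a(c)\,(e/2)^{j_a(c)}\le3.$$

Since $(j+1)^2\le C(e/2)^j$ for $j\ge0$, it follows that

$$\mathbb E\sum_ap_a(\hat c)(\hat c_a-Y_a)^2\le Ch^2.\tag{8}$$

Next put $q_a(y)=\sum_c\mu_y(c)p_a(c)$ and $\xi_a=(Y_a-\theta_a)/h$. Let $Y^{(a)}$ be $Y$ with its $a$-th coordinate replaced by $\theta_a$. The form of $k$ gives

$$e^{-2|\xi_a|}q_a(Y^{(a)})\le q_a(Y)\le e^{2|\xi_a|}q_a(Y^{(a)}).$$

The variable $\xi_a$ is independent of $Y^{(a)}$. By Hoeffding's inequality, it is sub-Gaussian with an absolute constant. Hence

$$\mathbb E\big[q_a(Y)\xi_a^2\big]\le\frac{\mathbb E\big[\xi_a^2e^{2|\xi_a|}\big]}{\mathbb E\,e^{-2|\xi_a|}}\;\mathbb E\,q_a(Y)\le C\,\mathbb E\,q_a(Y).$$

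Since $\sum_aq_a=1$, summing over $a$ gives $\mathbb E\sum_ap_a(\hat c)(Y_a-\theta_a)^2\le Ch^2$. Together with (8), this proves the lemma. ∎

*Proof of Part (c).* Write $g(w;z)=g(w;0)+M_wz$, so that $G=g(\cdot;\theta)$ with $\theta=\mathbb Ez$. Assumption 1 gives $\|M_wv\|\le2$ for all $v\in[-1,1]^D$.

We use the little Grothendieck theorem (see Pisier, 2012). It states that if a linear map $M$ from $\ell_\infty^D$ to a Hilbert space has norm at most $s$, then some probability vector $p$ satisfies $\|Mv\|^2\le\frac\pi2s^2\sum_ap_av_a^2$ for all $v$.

For each $c\in[0,1]^D$, fix an equilibrium $w(c)$ of $g(\cdot;c)$, and let $p(c)$ be such a vector for $M_{w(c)}$. Lemmas 1 and 6 give

$$\mathbb E\,r(w(\hat c))^2\le\mathbb E\|M_{w(\hat c)}(\hat c-\theta)\|^2\le2\pi\,\mathbb E\sum_ap_a(\hat c)(\hat c_a-\theta_a)^2\le C/m.$$

Markov's inequality and Lemma 2 prove the claim for $n\ge C\ell$. For smaller $n$, it holds because $r\le1$ everywhere. ∎

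## B Empirical Equilibria

*Proof of Theorem 2.* Write $y=(v,s)\in\mathbb R^{d-1}\times\mathbb R$, and let $z$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$.

*The construction.* By a volume argument, the ball of radius $1/2$ in $\mathbb R^{d-1}$ contains $4^{d-1}\ge2^d$ points at mutual distance at least $1/8$. Label $2^d$ of them $v_a$, for $a\in\{\pm1\}^d$. Let $\varphi$ be a smooth radial bump with values in $[0,1]$, equal to $1$ within radius $1/40$ and to $0$ beyond radius $1/20$. Put

$$h(v;z)=\sum_a\varphi(v-v_a)\langle a,z\rangle.$$

The bumps have disjoint supports, so $h$ and its first two derivatives in $v$ are bounded by absolute constants.

Let $\xi\sim\mathcal N(0,I_d)$, and choose $\tau>0$ with $\Pr(\min_j|\xi_j|>2\tau\|\xi\|)\ge0.99$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\tau,\infty)$. Put

$$U(x)=\sum_av_a\prod_j\zeta(a_jx_j).$$

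Then $\|U(x)\|\le1/2$ for all $x$, and $U(x)=v_{\operatorname{sign}(x)}$ whenever $\min_j|x_j|\ge\tau$. Define

$$f(x,y;z)=\langle x,z\rangle-\frac\eta2\|v-U(x)\|^2-\frac{s^2}{2}+s\,h(v;z).$$

Choose $\eta>0$ so small that the first two derivatives of the second term are bounded by $1$ on $\mathcal W$. Assumptions 1 and 2 then hold with absolute constants. The loss is affine in $z$, so its rank is at most $d+1$.

*A likely event.* Let $\bar z$ be the sample mean and put $\rho=\|\bar z\|_1$. The vector $\sqrt{nd}\,\bar z$ converges in law to $\xi$. Also, $\Pr(\|\xi\|_1>c_0d)\ge0.99$ for an absolute constant $c_0>0$. So for large $n$, with probability at least $0.9$,

$$\min_j|\bar z_j|>2\tau\|\bar z\|\qquad\text{and}\qquad c_0\sqrt{d/n}\le\rho\le n^{-1/3}.$$

We work on this event. The function $h_S=h(\cdot;\bar z)$ satisfies $|h_S|\le\rho$ and $\|\nabla h_S\|\le C\rho$. In the rest of the proof, constants in $O(\cdot)$ may depend on the problem but not on $n$.

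*Locating the equilibria.* Let $w=(x,v,s)$ be any empirical equilibrium. Testing the first-order condition for $y$ against the feasible point $(U(x),0)$ gives

$$\eta\|v-U(x)\|^2+s^2\le s\,h_S(v)+s\langle\nabla h_S(v),v-U(x)\rangle\le C\rho|s|.$$

Thus $|s|$ and $\|v-U(x)\|$ are $O(\rho)$, and $y$ is an interior point for large $n$. The condition $\nabla_yF_S=0$ now reads

$$s=h_S(v),\qquad\eta(v-U(x))=s\nabla h_S(v)=O(\rho^2).$$

It follows that $\nabla_xF_S=\bar z+O(\rho^2)$. This vector is nonzero because $\|\bar z\|\ge\rho/\sqrt d$. The first-order condition for $x$ on the unit ball therefore forces

$$x=-\frac{\nabla_xF_S}{\|\nabla_xF_S\|}=-\frac{\bar z}{\|\bar z\|}+O(\rho).$$

For large $n$ we conclude that $U(x)=v_a$ with $a=-\operatorname{sign}(\bar z)$, and that $\|v-v_a\|\le1/40$. Hence $s=\langle a,\bar z\rangle=-\rho$.

*The population error.* Since $\mathbb Ez=0$, we have $F=-\frac\eta2\|v-U(x)\|^2-\frac{s^2}2$. Because $y$ is interior,

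$$r(w)\ge|\partial_sF(w)|=\rho\ge c_0\sqrt{d/n}.$$

Finally, take $x'=x$ and $y'=\big(v,\frac{2\beta}{1+2\beta}s\big)$ in Definition 1. This gives

$$\triangle^{\rm loc}(w)\ge\frac{\rho^2}{2+4\beta}\ge\frac{d}{Cn}.\qquad∎$$
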